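# Customized proximal point algorithms without averaging: the exact deterministic complexity of high-dimensional bilinear saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, He and Yuan proved an ergodic $O(1/t)$ rate for relaxed proximal point algorithms whose positive semi-definite metric is customized to a mixed variational inequality. Under the same condition on the metric, and with subproblems of the same form, we update one block at a time and anchor the iterate after every block. After $N+1$ block subproblems, the last two subproblem solutions have gap at most $\|w-w^0\|_D^2/(2N)$ against every feasible $w$, where $D$ is the block diagonal part of the metric. No averaging is used.

For a bilinear saddle-point problem with coupling norm at most $L$ and feasible sets in balls of radii $\rho_1,\rho_2$, the duality gap is at most $L\rho_1\rho_2/N$. This is asymptotically half of the best earlier guarantee known to us. In dimension at least $2N+5$, no deterministic method with $N+1$ proximal calls can guarantee less. We also bound the KKT residual, and give lower bounds for deterministic methods in three further settings. If $D$ is positive definite and a solution exists, the outputs converge to the solution nearest to $w^0$ in the $D$-norm.

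**Keywords.** Saddle-point problem, proximal point algorithm, customized algorithms, nonergodic convergence rate, Halpern iteration, exact complexity.

## 1 Introduction

Let $\mathcal X\subseteq\Re^n$ and $\mathcal Y\subseteq\Re^m$ be nonempty closed convex sets, and let $A\in\Re^{m\times n}$. Let $\theta_1,\theta_2$ be real-valued convex functions and $F_1,F_2$ continuous monotone mappings on $\Re^n,\Re^m$, respectively. We study the mixed variational inequality (MVI)

$$w^*\in\Omega,\qquad \theta(w)-\theta(w^*)+(w-w^*)^TF(w^*)\ge0,\quad\forall w\in\Omega, \tag{1.1}$$

where

$$w=\begin{pmatrix}x\\y\end{pmatrix},\quad \Omega=\mathcal X\times\mathcal Y,\quad \theta(w)=\theta_1(x)+\theta_2(y),\quad F(w)=\begin{pmatrix}F_1(x)-A^Ty\\ F_2(y)+Ax\end{pmatrix}. \tag{1.2}$$

Its solution set is $\Omega^*$. The second block may be empty, so an unstructured monotone MVI is included. Two models motivate the block structure.

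1). The saddle-point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y). \tag{1.3}$$

2). The linearly constrained problem with convex functions $f_i$ and closed convex sets $\mathcal X_i$,

$$\min\Big\{f(x):=\sum_{i=1}^Kf_i(x_i)\ \Big|\ \sum_{i=1}^KA_ix_i=b,\ x_i\in\mathcal X_i\Big\}. \tag{1.4}$$

A customized proximal point algorithm (PPA) for (1.1) uses one of the metrics

$$H_1=\begin{pmatrix}R&A^T\\A&S\end{pmatrix}\succeq0,\qquad H_2=\begin{pmatrix}R&-A^T\\-A&S\end{pmatrix}\succeq0, \tag{1.5}$$

with $R,S$ symmetric. The two conditions are equivalent, and we assume them throughout. With either metric $H$, a PPA step splits into one subproblem per block. Put $D=\operatorname{diag}(R,S)$. The closest earlier results, for $t$ steps, are as follows.

1). Gu, He and Yuan [7, Theorem 11.4] bound the gap of the averaged iterate against $w$ by $\|w-w^0\|_H^2/(2\gamma t)$, where $\gamma\in(0,2)$ is the relaxation factor; see also [4]. Gu and Yang [8] improve the denominator to $2(\gamma(t-1)+2)$, which is tight for the abstract relaxed PPA.

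2). For the unrelaxed method on (1.3), Chambolle and Pock [3] obtain the ergodic bound $\|w-w^0\|_D^2/(2t)$.

3). Averaged iterates need not satisfy a uniform $O(1/t)$ bound on the KKT residual [5]. Halpern's anchoring [9] provides such a bound [10, 12], also for semi-definite metrics [17]. It gives a fixed-point residual of $H$-norm at most $\|w^0-w^*\|_H/t$, and its Lyapunov inequality gives the nonergodic gap bound $\|w-w^0\|_H^2/(4t)$. The residual bound is optimal when the whole PPA step is a black box [16].

4). Lower bounds of order $1/t$ are known for linear equations [14], bilinear saddle-point problems [15], and sums accessed through proximal oracles [19].

To compare these results, let $\|A\|=L$, let $R,S$ be multiples of the identity, and let $\mathcal X,\mathcal Y$ be balls of radii $\rho_1,\rho_2$ about the initial point. With $N+1=2t$ block subproblems, each gap bound above is at best

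$$2L\rho_1\rho_2/(N+1).$$

For $R=LI$ and $S=LI$, the bound in 3) gives a Euclidean KKT residual of at most $4L\|w^0-w^*\|/(N+1)$.

Since the order cannot be improved, our aim is to find the best constant and attain it without averaging. We replace these two guarantees by

$$L\rho_1\rho_2/N\qquad\text{and}\qquad 2L\|w^0-w^*\|/N .$$

Among deterministic methods in high dimension, the first is exactly optimal for (1.3). The second is optimal for (1.1) up to replacing $N$ by $N+2$.

The method exploits both metrics in (1.5). Reflection in one block is nonexpansive from one metric to the other, and the mean of the metrics is $D$. We anchor after every block and choose the last subproblem differently.

Several ingredients are classical. The reflections are those of Peaceman–Rachford splitting [13]. Anchoring within a cycle of nonexpansive maps, in one fixed norm, appears in [1], and our global convergence proof adapts the argument of [18]. A special last step also occurs in the optimized gradient method [11], whose exact optimality was proved in [6].

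Section 2 contains preliminaries. Sections 3 and 4 present the algorithm and its customizations. Section 5 proves global convergence, and Section 6 proves the main result, Theorem 6.2. Section 7 gives the lower bounds, and Section 8 concludes.

## 2 Preliminaries

### 2.1 The MVI reformulations of (1.3) and (1.4)

Problem (1.3) is (1.1) with $F_1=0$ and $F_2=0$. The optimality conditions of (1.4) take the form (1.1) with

$$y=\lambda\in\Re^m,\quad A=(A_1,\dots,A_K),\quad \theta_1=f,\quad \theta_2=0,\quad F_1=0,\quad F_2\equiv-b, \tag{2.1}$$

and $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$. For $K=2$ we may instead take $x=x_1$, $y=(x_2,\lambda)$, $\theta_i=f_i$, $F_1=0$ and

$$Ax=(0,A_1x_1),\qquad F_2(y)=(-A_2^T\lambda,\ A_2x_2-b). \tag{2.2}$$

### 2.2 Measures of accuracy

We call $g$ a *residual* of $\tilde w\in\Omega$ if

$$\theta(w)-\theta(\tilde w)+(w-\tilde w)^T(F(\tilde w)-g)\ge0,\quad\forall w\in\Omega. \tag{2.3}$$

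Thus $g$ is an error in the optimality (KKT) inclusion at $\tilde w$. By monotonicity, for every $w\in\Omega$,

$$\theta(\tilde w)-\theta(w)+(\tilde w-w)^TF(w)\ \le\ \theta(\tilde w)-\theta(w)+(\tilde w-w)^TF(\tilde w)\ \le\ g^T(\tilde w-w). \tag{2.4}$$

The first expression is the gap estimated in [7]. We shall estimate the last one. For (1.3), the first two both equal $\Phi(\tilde x,y)-\Phi(x,\tilde y)$. Their supremum over $w\in\Omega$ is the duality gap, denoted by $\operatorname{Gap}(\tilde w)$.

### 2.3 Some additional notations

Block indices are read modulo 2: odd indices refer to $x$ and even indices to $y$. Put $\Omega_1=\mathcal X$ and $\Omega_2=\mathcal Y$. We identify $x$ with $(x,0)$ and $y$ with $(0,y)$. Let $P_i$ be the projection onto block $i$, and define

$$\Sigma_i=P_i-P_{i+1},\qquad J(x,y)=(-A^Ty,Ax),\qquad |w|_i=\sqrt{w^TH_iw},\qquad \|w\|_D=\sqrt{w^TDw}.$$

The matrix $J$ is skew-symmetric, and

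$$|w|_1^2+|w|_2^2=2\|w\|_D^2,\qquad |\Sigma_iw|_i=|w|_{i+1},\qquad |P_iw|_i=\|P_iw\|_D. \tag{2.5}$$

## 3 Conceptual algorithmic framework

A *half-step on block $i$* is a triple $(v,z,u)$ obtained from a point $v\in\Re^{n+m}$ as follows. First, $z\in\Omega_i$ solves

$$\theta_i(z')-\theta_i(z)+(z'-z)^T(F_i(z)-p)\ge0,\quad\forall z'\in\Omega_i,\qquad p:=D(P_iv-z)-JP_{i+1}v. \tag{3.1}$$

Then block $i$ of $v$ is reflected through $z$:

$$u=v+2(z-P_iv). \tag{3.2}$$

As in [7], the subproblems are assumed to be solvable. This is automatic when $D\succ0$. If a solution is not unique, any one may be used.

**Algorithm 3.1. The anchored customized PPA for (1.1).**

Let $w^0$ and an integer $N\ge2$ be given, and set $v^0=w^0$.

1. For $k=0,\dots,N-1$, perform the following two steps.

   **PPA half-step:** compute a half-step $(v^k,z^k,u^k)$ on block $k$.

   **Anchoring step:** set
   $$v^{k+1}=\frac{k+1}{k+2}\,u^k+\frac1{k+2}\,w^0. \tag{3.3}$$

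2. **Closing step:** compute a half-step $(\hat v^N,\hat z^N,\hat u^N)$ on block $N$ from
   $$\hat v^N=\frac12\,u^{N-1}+\frac{N-1}{2N}\,v^{N-2}+\frac1{2N}\,w^0. \tag{3.4}$$

3. Output $\hat w^N=z^{N-1}+\hat z^N\in\Omega$.

*Remark 3.1.* The vectors $z^{N-1}$ and $\hat z^N$ lie in different blocks, so the output is the pair of the last two subproblem solutions. The algorithm solves $N+1$ subproblems. Each needs one product with $A$ or $A^T$, and the first product is unnecessary if $w^0=0$. Only the closing step depends on $N$, so $N$ need not be fixed in advance.

## 4 Customizations for (1.3) and (1.4)

The following choices satisfy (1.5). Their subproblems have the same form as those in [7].

1). For (1.3), take $R=rI$ and $S=sI$ with $r,s>0$ and $rs\ge\|A\|^2$. At $v=(x,y)$, the two subproblems are

$$\min_{z\in\mathcal X}\ \theta_1(z)+\frac r2\Big\|z-x-\frac1rA^Ty\Big\|^2,\qquad \min_{z\in\mathcal Y}\ \theta_2(z)+\frac s2\Big\|z-y+\frac1sAx\Big\|^2 .$$

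The same choice applies to (2.1).

2). For (2.1), take $R=K\beta\operatorname{diag}(A_i^TA_i)$ and $S=I/\beta$, with $\beta>0$. Condition (1.5) follows from $\|\sum_iA_ix_i\|^2\le K\sum_i\|A_ix_i\|^2$. A half-step on block 1 is one parallel round of the problems

$$\min_{z_i\in\mathcal X_i}\ f_i(z_i)+\frac{K\beta}2\Big\|A_i(z_i-x_i)-\frac{\lambda}{K\beta}\Big\|^2,\qquad i=1,\dots,K. \tag{4.1}$$

On block 2 the solution is $z=\lambda-\beta(Ax-b)$.

3). For (2.2), take $S=\operatorname{diag}(0,I/\beta)$ and any $R\succeq\beta A_1^TA_1$. The subproblem on block 2 consists of the $x_2$-minimization and the multiplier update of the alternating direction method.

## 5 The global convergence

In the proofs of Sections 5 and 6 we assume $w^0=0$. This loses no generality, because translation preserves the form (1.2) and commutes with the algorithm. Put $u^{-1}=0$, so that

$$v^k=\frac k{k+1}\,u^{k-1},\qquad k\ge0. \tag{5.1}$$

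We begin with the properties of one half-step.

**Lemma 5.1.** *A half-step $(v,z,u)$ on block $i$ satisfies*

$$4p^Tz=|v|_i^2-|u|_{i+1}^2,\qquad 2(p+Jz)=H_iv-H_{i+1}u. \tag{5.2}$$

*If $(v',z',u')$ is another half-step on the same block, then*

$$|u-u'|_{i+1}\le|v-v'|_i,\qquad \|z-z'\|_D\le|v-v'|_i. \tag{5.3}$$

*Proof.* Let $i=1$, $v=(x,y)$ and $u=(x^+,y)$. Then $2z=x+x^+$ and $2p=R(x-x^+)+2A^Ty$. Hence

$$4p^Tz=x^TRx-(x^+)^TRx^++2y^TA(x+x^+)=|v|_1^2-|u|_2^2,$$

and $H_1v-H_2u=(2p,2Az)$. The case $i=2$ follows by exchanging the blocks and replacing $A$ by $-A^T$.

This calculation uses only the linear relations defining $p$ and $u$, so it applies to differences of half-steps:

$$|v-v'|_i^2-|u-u'|_{i+1}^2=4(p-p')^T(z-z').$$

Adding the two inequalities (3.1) gives $(p-p')^T(z-z')\ge(F_i(z)-F_i(z'))^T(z-z')\ge0$. This proves the first inequality in (5.3). The second follows from it, from $2z=v+\Sigma_iu$, and from (2.5). □

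Two half-steps on different blocks determine a point of $\Omega$ together with a residual.

**Lemma 5.2.** *Let $(v,z,u)$ and $(v',z',u')$ be half-steps on blocks $i$ and $i+1$, respectively, and put $\tilde w=z+z'$. Then*

$$g=\tfrac12\{H_i(v-u')+H_{i+1}(v'-u)\} \tag{5.4}$$

*is a residual of $\tilde w$. Moreover,*

$$4g^T\tilde w=|v|_i^2-|u'|_i^2+|v'|_{i+1}^2-|u|_{i+1}^2, \tag{5.5}$$

$$2|v-\tilde w|_i\le|v-u'|_i+|v'-u|_{i+1}. \tag{5.6}$$

*Proof.* By (5.2), $g=p+p'+J\tilde w$. The sum of the two inequalities (3.1) is therefore (2.3). Since $J$ is skew-symmetric, $g^T\tilde w=p^Tz+(p')^Tz'$, and (5.2) gives (5.5).

Finally, $2z=v+\Sigma_iu$ and $2z'=u'-\Sigma_iv'$. Thus

$$2(v-\tilde w)=(v-u')+\Sigma_i(v'-u),$$

and (5.6) follows from (2.5). □

The next estimate is used both for convergence and for the rate. Define

$$c_k=\frac{2k}{k+1}\,|u^{k-1}|_k^2,\qquad k\ge0 .$$

**Lemma 5.3.** *For every $k\ge1$,*

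$$(k^2-1)\,|u^k-u^{k-2}|_{k+1}^2\le c_k+c_{k-1}. \tag{5.7}$$

*Proof.* For $k=1$ the left side is zero. Let $k\ge2$. Every quadratic seminorm satisfies

$$|\alpha a-\beta b|^2=\alpha\beta|a-b|^2+(\alpha-\beta)(\alpha|a|^2-\beta|b|^2).$$

Take $a=u^{k-1}$, $b=u^{k-3}$, $\alpha=k/(k+1)$ and $\beta=(k-2)/(k-1)$. Then $\alpha-\beta=2/(k^2-1)$, and (5.1) yields

$$(k^2-1)|v^k-v^{k-2}|_k^2=k(k-2)|u^{k-1}-u^{k-3}|_k^2+c_k-c_{k-2}.$$

By induction, the first term on the right is at most $c_{k-1}+c_{k-2}$. Half-steps $k$ and $k-2$ act on the same block, so (5.3) completes the proof. □

**Theorem 5.4.** *Suppose that $D\succ0$ and $\Omega^*\ne\emptyset$. As $N\to\infty$, the output $\hat w^N$ converges to the point of $\Omega^*$ nearest to $w^0$ in the $D$-norm. The matrices $H_1,H_2$ may be singular.*

*Proof.* The set $\Omega^*$ is closed by continuity and convex by [7, Theorem 2.1]. Let $w^*$ be its point of least $D$-norm. Then

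$$(w^*)^TD(w^*-w)\le0,\quad\forall w\in\Omega^*. \tag{5.8}$$

The triple $(w^*,P_iw^*,w^*)$ is a half-step on block $i$, for either $i$. With $s_k=|v^k-w^*|_k$, (5.3) gives

$$|u^k-w^*|_{k+1}\le s_k,\qquad \|z^k-P_kw^*\|_D\le s_k. \tag{5.9}$$

By (3.3), (2.5) and induction, $s_k\le\sqrt2\|w^*\|_D$. Hence $z^k$, $|u^k|_{k+1}$ and $c_k$ are bounded. From (5.1) and (5.7),

$$|v^k-u^{k-1}|_k\to0,$$

$$|v^{k-1}-u^k|_{k-1}\le|v^{k-1}-u^{k-2}|_{k-1}+|u^{k-2}-u^k|_{k-1}\to0 .$$

Apply Lemma 5.2 to half-steps $k-1$ and $k$, in both orders. The bounded sequence $\tilde w^k=z^{k-1}+z^k$ has residuals tending to zero, so its cluster points lie in $\Omega^*$. In addition,

$$|v^k-\tilde w^k|_k\to0,\qquad |v^{k-1}-\tilde w^k|_{k-1}\to0 .$$

The numbers $\eta_k=(w^*)^TH_k(w^*-v^k)$ are bounded. Since $H_1+H_2=2D$, they satisfy

$$\eta_{k-1}+\eta_k=2(w^*)^TD(w^*-\tilde w^k)+o(1).$$

Thus (5.8) implies $\limsup_k(\eta_{k-1}+\eta_k)\le0$.

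By (5.1), $(k+1)(v^k-w^*)+w^*=k(u^{k-1}-w^*)$. Taking squared seminorms and using (5.9), we get

$$(k+1)^2s_k^2\le k^2s_{k-1}^2+2(k+1)\eta_k .$$

Summation gives

$$(k+1)^2s_k^2\le\sum_{j=1}^kj(\eta_{j-1}+\eta_j)+O(k),$$

and therefore $s_k\to0$. By (3.4) and (5.9), also $|\hat v^N-w^*|_N\to0$. The second inequality in (5.3) now shows that both blocks of $\hat w^N$ converge to those of $w^*$. □

## 6 The nonergodic convergence rate

Fix $N\ge2$. We omit the superscript $N$ from $\hat v^N$ and $\hat u^N$, and put

$$\Psi_i(a,b)=|a|_i^2-|b|_i^2+N|a-b|_i^2 .$$

The closing step is chosen to produce the following inequality.

**Lemma 6.1.** *We have $\Psi_N(\hat v,u^{N-1})+\Psi_{N-1}(v^{N-1},\hat u)\le0$.*

*Proof.* Substitute $v^{N-1}=\frac{N-1}Nu^{N-2}$ and expand. Then apply (5.3) to the closing half-step and half-step $N-2$. This gives

$$\begin{aligned}\Psi_{N-1}(v^{N-1},\hat u)&=(N-1)|\hat u-u^{N-2}|_{N-1}^2-\frac{N-1}{N^2}|u^{N-2}|_{N-1}^2\\&\le(N-1)|\hat v-v^{N-2}|_N^2-\frac{c_{N-1}}{2N}.\end{aligned} \tag{6.1}$$

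By (3.4) and (5.1),

$$2N\hat v=Nu^{N-1}+(N-1)v^{N-2}=Nu^{N-1}+(N-2)u^{N-3}.$$

Using the first expression and then the second, we find

$$\begin{aligned}&\Psi_N(\hat v,u^{N-1})+(N-1)|\hat v-v^{N-2}|_N^2\\&\quad=(N-1)\big(|u^{N-1}|_N^2+|v^{N-2}|_N^2\big)-2N|\hat v|_N^2\\&\quad=\frac{N-2}2|u^{N-1}|_N^2-(N-2)(u^{N-1})^TH_Nu^{N-3}+\frac{(N-2)^2(N+1)}{2N(N-1)}|u^{N-3}|_N^2\\&\quad=\frac{N-2}2|u^{N-1}-u^{N-3}|_N^2-\frac{c_{N-2}}{2N}.\end{aligned} \tag{6.2}$$

By (6.1) and (6.2), the sum in the lemma is at most

$$\frac1{2N}\Big\{N(N-2)|u^{N-1}-u^{N-3}|_N^2-c_{N-1}-c_{N-2}\Big\}.$$

This is nonpositive by (5.7) with $k=N-1$. □

**Theorem 6.2.** *Assume (1.5) and the solvability of the subproblems, and let $N\ge2$. The output $\hat w^N$ of Algorithm 3.1 has a residual $g$ such that*

$$g^T(\hat w^N-w)\le\frac1{2N}\|w-w^0\|_D^2,\quad\forall w\in\Re^{n+m}. \tag{6.3}$$

*In particular,*

$$\theta(\hat w^N)-\theta(w)+(\hat w^N-w)^TF(\hat w^N)\le\frac1{2N}\|w-w^0\|_D^2,\quad\forall w\in\Omega, \tag{6.4}$$

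*and the same holds with $F(w)$ in place of $F(\hat w^N)$. Moreover, $g=Dd$ for a vector $d$ satisfying*

$$\|d\|_D\le\frac2N\|w^0-w^*\|_D,\quad\forall w^*\in\Omega^*. \tag{6.5}$$

*Proof.* Let $g$ be the residual (5.4) of the last two half-steps. Use (5.5), and apply the inequality $-2w^TH_ie\le N|e|_i^2+|w|_i^2/N$ to the two terms of $-4g^Tw$. We obtain

$$4g^T(\hat w^N-w)\le\Psi_N(\hat v,u^{N-1})+\Psi_{N-1}(v^{N-1},\hat u)+\frac{|w|_1^2+|w|_2^2}N .$$

Lemma 6.1 and (2.5) give (6.3). Then (2.4) gives both forms of (6.4).

Letting $w$ range over $\ker D$ in (6.3) shows that $g\perp\ker D$, so $g=Dd$ for some $d$. The choice $w=-Nd$ yields

$$g^T\hat w^N+\frac N2\|d\|_D^2\le0 .$$

For $w^*\in\Omega^*$, (1.1) and (2.4) imply $g^T(\hat w^N-w^*)\ge0$. Therefore

$$\frac N2\|d\|_D^2\le-g^Tw^*\le\|d\|_D\|w^*\|_D,$$

which proves (6.5). □

**Corollary 6.3.** *Let $w^0=0$, and let $L,\rho_1,\rho_2,\rho,\delta$ be positive.*

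*(a) In (1.3), suppose that $\|A\|\le L$ and that $\mathcal X,\mathcal Y$ lie in the balls of radii $\rho_1,\rho_2$ about the origin. With $R=(L\rho_2/\rho_1)I$ and $S=(L\rho_1/\rho_2)I$,*

$$\operatorname{Gap}(\hat w^N)\le L\rho_1\rho_2/N .$$

*(b) In (1.1), suppose that $\|A\|\le L$ and that some solution has norm at most $\delta$. With $D=LI$, the output has a residual satisfying $\|g\|\le2L\delta/N$.*

*(c) Suppose that (1.4) has a solution $x^*$ with $\sum_i\|A_ix_i^*\|^2\le\delta^2$. Use customization 2) with $\beta=\rho/(\sqrt K\delta)$ and $N=2t$, which takes $t$ rounds (4.1). The primal part $\hat x$ of the output satisfies*

$$f(\hat x)-f(x^*)+\rho\|A\hat x-b\|\le\frac{\sqrt K\rho\delta}{2t}. \tag{6.6}$$

*Proof.* In (a), $\|w\|_D^2\le2L\rho_1\rho_2$ on $\Omega$, so (6.4) applies. Part (b) is (6.5). For (c), take $w=(x^*,\lambda)$ with $\|\lambda\|\le\rho$. Then $(\hat w^N-w)^TF(w)=-\lambda^T(A\hat x-b)$ and $\|w\|_D^2\le K\beta\delta^2+\rho^2/\beta=2\sqrt K\rho\delta$. Maximize over $\lambda$. □

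*Remark 6.4.* Take the second block empty, $R=H$ and $N=2t$. Then Theorem 6.2 covers the abstract setting of [7], with the bound $\|w-w^0\|_H^2/(4t)$ after $t$ PPA steps. This agrees with the known anchored bound. The further factor two in Corollary 6.3(a) and (b) comes from the block structure. It is a gain in the worst case, not at each individual $w$.

Algorithm 8.1 of [7] already has a metric without a primal-dual cross term, and its ergodic bound approaches (6.6) as $\gamma\to2$. For that model, our contribution is to attain (6.6) without averaging and to prove it optimal for even $K$.

## 7 Lower bounds

A *proximal call* selects a block $i$, a point $q$ and a step $\tau>0$. It returns the solution $z\in\Omega_i$ of (3.1) with $p$ replaced by $(q-z)/\tau$. For (1.3), this is the minimizer of $\theta_i(z)+\|z-q\|^2/(2\tau)$ over $\Omega_i$.

All methods in this section are deterministic. They may choose their queries adaptively and perform arbitrary computations. They must output a point of $\Omega$, or of $\prod_i\mathcal X_i$ for (1.4), on every problem of the class considered.

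We use the resisting-oracle technique of [2, 14, 19]. Consider a family of problems that depends on orthonormal vectors $h_1,h_2,\dots$ and has the following property.

> (∗) If the points queried at stage $k$ are orthogonal to every $h_j$ with $j\ge k$, then the answers are determined by these queries and by $h_1,\dots,h_k$.

Run the method, and choose $h_k$ just after the queries of stage $k$ have been made. Take it orthogonal to all points queried so far and to $h_1,\dots,h_{k-1}$. Choose any remaining vectors after the method stops, orthogonal also to the blocks of its output. By (∗), all answers are correct for the problem so constructed. The dimensions assumed below suffice for these choices.

### 7.1 The duality gap

**Theorem 7.1.** *Let $N\ge2$ and $n=m\ge2N+5$. Consider a deterministic method that knows $A$ and accesses the remaining data of (1.3) through $N+1$ proximal calls. There is a problem as in Corollary 6.3(a), with $A=LI$, on which its output $\bar w$ satisfies*

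$$\operatorname{Gap}(\bar w)\ge L\rho_1\rho_2/N .$$

*Hence the minimax duality gap is exactly $L\rho_1\rho_2/N$.*

*Proof.* By scaling, assume $L=\rho_1=\rho_2=1$. Number the calls $0,\dots,N$. Call 0 is the same for all problems with $A=I$. We may assume that it concerns block 2, since the orthogonal map $(x,y)\mapsto(y,-x)$ exchanges the blocks and commutes with $J$.

Let $h_1,\dots,h_N$ be orthonormal, put $h_0=h_{N+1}=0$, and define

$$a_j=\frac{h_j+(-1)^jh_{j-1}}{\sqrt N},\qquad j=1,\dots,N+1 .$$

Let $U_1$ and $U_2$ be the spans of the $a_j$ with odd and even indices, respectively. Each of these two spanning families is orthogonal. Let $\Omega_i$ be the unit ball of $U_i$, and set $\theta_1(x)=-a_1^Tx$ and $\theta_2=0$. The *truncated problem* is obtained by omitting $a_{N+1}$ from the spanning families. Denote its subspaces by $U_i'$. Both problems belong to the class.

A call returns the projection of $q+\tau a_1$ onto $\Omega_1$, or of $q$ onto $\Omega_2$. If $q\perp h_j$ for all $j\ge k$, then $q\perp a_j$ for all $j>k$. The answer to call $k$ then involves only $a_1,\dots,a_k$, and the answer to call 0 is zero. Thus (∗) holds, and the method receives the same answers from both problems. Its output must be feasible for the truncated one, so $\bar x\in U_1'$ and $\bar y\in U_2'$.

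Consider the unit vectors

$$\xi=\sum_{j\text{ odd}}a_j=\frac1{\sqrt N}\sum_{j=1}^N(-1)^{j+1}h_j\in U_1,\qquad \eta=\sum_{j\text{ even}}a_j=\frac1{\sqrt N}\sum_{j=1}^Nh_j\in U_2 .$$

We have $\eta-a_1\perp U_1'$, $\xi\perp U_2'$ and $a_1^T\xi=1/N$. In the full problem, therefore,

$$\operatorname{Gap}(\bar w)\ge\Phi(\bar x,-\eta)-\Phi(\xi,\bar y)=(\eta-a_1)^T\bar x+\xi^T\bar y+a_1^T\xi=\frac1N . \tag{7.1}$$

Corollary 6.3(a) gives the matching upper bound. □

Algorithm 3.1 also makes optimal use of matrix-vector products, up to at most one product. The next statement is close to Nemirovsky's bound for linear equations [14].

**Theorem 7.2.** *Let $N\ge2$ and $n=m\ge2N+5$. Consider a deterministic method that knows all data of (1.3) except $A$, and uses $N$ products with $A$ or $A^T$. Its worst-case duality gap on the class of Corollary 6.3(a) is at least $L\rho_1\rho_2/(N+1)$. If the choice between $A$ and $A^T$ for the first product is the same for all problems, the gap is at least $L\rho_1\rho_2/N$.*

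*Proof.* Normalize as before. We first prove the second assertion, using only $n\ge2N+3$. By symmetry, let the first product be with $A^T$.

Fix vectors $a_j$ as in the preceding proof. For orthonormal $e_1,\dots,e_{N+1}\in\Re^n$, put

$$W_i=\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\frac{a_je_j^T}{\|a_j\|},\qquad A=W_2^TW_1 .$$

Each $W_i$ is a partial isometry with range $U_i$, so $\|A\|\le1$. Let $\mathcal X,\mathcal Y$ be the unit balls, $\theta_2=0$, and $\theta_1(x)=-a_1^TW_1x=-e_1^Tx/\sqrt N$. Fix $e_1$ in advance.

Let $q_1,\dots,q_N$ be the queried vectors. For $2\le k\le N$, choose $e_k$ after $q_k$, orthogonal to $q_1,\dots,q_k$ and to the earlier $e_j$. Choose $e_{N+1}$ last, orthogonal to all these vectors and to $\bar x,\bar y$. The first answer is $A^Tq_1=0$. Since $a_i^Ta_j=0$ for $|i-j|>1$, answer $k$ involves only $e_1,\dots,e_k$. The construction is therefore consistent.

Now $W_1\bar x\in U_1'$ and $W_2\bar y\in U_2'$. At the feasible point $(W_1^T\xi,-W_2^T\eta)$, the calculation (7.1) gives $\operatorname{Gap}(\bar w)\ge1/N$.

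For an arbitrary method, insert the initial product $A^T0$ and apply this result with $N+1$ in place of $N$. □

### 7.2 The residual

The next example adapts the signed cyclic shift used in [16].

**Theorem 7.3.** *Let $N\ge2$ and $n=m\ge2N+5$. Consider (1.1) with $\Omega=\Re^{2n}$, $\theta=0$, $A=LI$, affine monotone $F_1,F_2$, and a solution of norm at most $\delta$. For every deterministic method that accesses $F_1,F_2$ through $N+1$ proximal calls, there is such a problem on which its output satisfies*

$$\|F(\bar w)\|\ge2L\delta/(N+2).$$

Here $F(\bar w)$ is the only residual of $\bar w$.

*Proof.* Let $M$ be the even number in $\{N+1,N+2\}$. By scaling, assume $L=1$ and $\delta=\sqrt{2M}$. As before, let call 0 concern block 2. For orthonormal $h_1,\dots,h_M$, define

$$C_1=\sum_{j<M,\ j\text{ even}}h_{j+1}h_j^T-h_1h_M^T,\qquad C_2=\sum_{j\text{ odd}}h_{j+1}h_j^T,$$

$$F_1(x)=x+2C_1x+4h_1,\qquad F_2(y)=y-2C_2y .$$

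Each $C_i$ links disjoint pairs of orthonormal vectors. Hence $|z^TC_iz|\le\|z\|^2/2$, and $F_i$ is monotone. Substitution shows that $x^*=\sum_j(-1)^jh_j$ and $y^*=\sum_jh_j$ form a solution, of norm $\sqrt{2M}$.

Since $C_i^2=0$, a call on block 1 returns a linear combination of $q$, $C_1q$ and $h_1$. A call on block 2 returns a linear combination of $q$ and $C_2q$. The coefficients depend only on $\tau$. Thus (∗) holds, and because $M>N$ we can arrange $h_M^T\bar x=0$.

Put $\zeta_0=2$. For $1\le j\le M$, put $\zeta_j=h_j^T\bar y$ if $j$ is odd and $\zeta_j=h_j^T\bar x$ if $j$ is even. Then $\zeta_M=0$. Writing $F(\bar w)=(g_1,g_2)$, we have

$$h_j^T\big(g_2+(-1)^jg_1\big)=2(\zeta_j-\zeta_{j-1}),\qquad j=1,\dots,M .$$

By the Cauchy–Schwarz inequality,

$$\|F(\bar w)\|^2\ge2\sum_{j=1}^M(\zeta_j-\zeta_{j-1})^2\ge\frac8M=\Big(\frac{2\delta}M\Big)^2 .$$

The assertion follows since $M\le N+2$. □

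### 7.3 Parallel methods for (1.4)

A *parallel round* solves, for each $i$, one problem $\min_{z\in\mathcal X_i}f_i(z)+\|A_iz-q_i\|^2/(2\tau_i)$. The choices of $q_i$ and $\tau_i>0$ may depend on all earlier rounds.

**Theorem 7.4.** *Let $K$ be even, $t\ge1$ and $m\ge(K+1)t$. Consider a deterministic method that accesses the $f_i$ and $\mathcal X_i$ through $t$ parallel rounds. There is a problem as in Corollary 6.3(c), with $A_i=I_m$ and $b=0$, on which its output satisfies*

$$f(\bar x)-f(x^*)+\rho\|A\bar x-b\|\ge\frac{\sqrt K\rho\delta}{2t}.$$

*Proof.* By scaling, assume $\rho=1$ and $\delta=\sqrt K$. Let $h_1,\dots,h_t$ be orthonormal, $h_0=h_{t+1}=0$, and

$$a_j=(h_j-h_{j-1})/\sqrt t,\qquad j=1,\dots,t+1 .$$

Let $\mathcal X_i$ be the unit ball of the span of those $a_j$ with $j\equiv i\pmod2$. Put $f_i(z)=-a_1^Tz$ for odd $i$ and $f_i=0$ for even $i$. Both this problem and its truncation without $a_{t+1}$ have nonempty compact feasible sets, on which $\sum_i\|x_i\|^2\le K$. Hence both belong to the class.

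Number the rounds $1,\dots,t$. As in Theorem 7.1, property (∗) holds and the two problems give the same answers. So each $\bar x_i$ lies in its truncated subspace. For the unit vector $\eta=\sum_{j=1}^th_j/\sqrt t$, this implies $\eta^T\bar x_i=-f_i(\bar x_i)$ for every $i$. Consequently,

$$f(\bar x)+\|A\bar x\|\ge0 .$$

On the other hand, $\xi=\sum_{j\text{ odd}}a_j=-\sum_{j\text{ even}}a_j$ is a unit vector. The point with $x_i=(-1)^{i+1}\xi$ is feasible for the full problem and has objective value $-K/(2t)$. Hence $f(x^*)\le-K/(2t)$, and the result follows. □

## 8 Conclusions

Anchoring after each block, together with one modified subproblem, replaces the ergodic estimate of [7] by a nonergodic estimate in the block diagonal metric. The same output has an $O(1/N)$ KKT residual whenever a solution exists. In high dimension, the gap bound is exactly optimal among deterministic proximal methods for (1.3), and among deterministic parallel methods for (1.4) with even $K$.

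Our residual lower bound uses mappings $F_i$ that are not gradients, so it does not determine the best residual constant for (1.3) alone. We also leave open the exact constants for randomized methods, and for (1.4) with odd $K$ or sequential block updates.

## References

[1] H. H. Bauschke, The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space, Journal of Mathematical Analysis and Applications, 202, 1996.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, Mathematical Programming, 184, 2020.

[3] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, Journal of Mathematical Imaging and Vision, 40, 2011.

[4] A. Chambolle and T. Pock, On the ergodic convergence rates of a first-order primal-dual algorithm, Mathematical Programming, 159, 2016.

[5] K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610, 2026.

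[6] Y. Drori, The exact information-based complexity of smooth convex minimization, Journal of Complexity, 39, 2017.

[7] G. Gu, B. He and X. Yuan, Customized proximal point algorithms for linearly constrained convex minimization and saddle-point problems: a uniform approach, manuscript, October 30, 2011.

[8] G. Gu and J. Yang, On the optimal ergodic sublinear convergence rate of the relaxed proximal point algorithm for variational inequalities, arXiv:1905.06030, 2019.

[9] B. Halpern, Fixed points of nonexpanding maps, Bulletin of the American Mathematical Society, 73, 1967.

[10] D. Kim, Accelerated proximal point method for maximally monotone operators, Mathematical Programming, 190, 2021.

[11] D. Kim and J. A. Fessler, Optimized first-order methods for smooth convex minimization, Mathematical Programming, 159, 2016.

[12] F. Lieder, On the convergence rate of the Halpern-iteration, Optimization Letters, 15, 2021.

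[13] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM Journal on Numerical Analysis, 16, 1979.

[14] A. S. Nemirovsky, Information-based complexity of linear operator equations, Journal of Complexity, 8, 1992.

[15] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Mathematical Programming, 185, 2021.

[16] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, International Conference on Machine Learning, 2022.

[17] D. Sun, Y. Yuan, G. Zhang and X. Zhao, Accelerating preconditioned ADMM via degenerate proximal point mappings, SIAM Journal on Optimization, 35, 2025.

[18] R. Wittmann, Approximation of fixed points of nonexpansive mappings, Archiv der Mathematik, 58, 1992.

[19] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, Advances in Neural Information Processing Systems, 29, 2016.
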